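\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage[hypertexnames=false]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Gbb}{\mathbb{G}}
\newcommand{\Wbb}{\mathbb{W}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\dx}{\mathrm{d}}

\begin{document}

\title{\bf Two Degrees of Freedom: Exact Uniform Confidence Bands in Severely Ill-Posed Nonparametric IV Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Tikhonov-regularized estimator of a nonparametric instrumental variable regression satisfies no central limit theorem in the space of continuous functions. This paper asks whether its largest $t$-statistic has a limit law nonetheless. With a scalar regressor and a link condition, we show that the Gaussian counterpart of this statistic converges to $\sqrt{\chi^2_2}$, without centering or scaling, if and only if the ratio of consecutive singular values of the operator tends to zero. The limit carries over to the feasible estimator, uniformly over a class of models. The estimate plus or minus $2.448$ standard errors is then an honest and asymptotically exact $95\%$ band, with the same critical value as for a straight line. We verify the conditions on the operator for exponential-family first stages, including the truncated bivariate normal. Under geometric decay the limit law fails, and under slower decay the statistic diverges.
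\end{abstract}

\noindent\textbf{JEL classification:} C14, C36

\section{Introduction}
This paper finds the limit law of the largest $t$-statistic of the Tikhonov-regularized estimator in a class of severely ill-posed models. We study the nonparametric instrumental variable regression (NPIV)
\begin{equation}\label{eq:model}
Y=\varphi(Z)+U,\qquad \E[U|W]=0,
\end{equation}
with a regressor $Z\in[0,1]$ and instruments $W\in[0,1]^q$; see \cite{newey2003} and \cite{darolles2011}.

\cite{babii2020} argues that the stochastic error of the Tikhonov estimator has no non-degenerate weak limit in the space of continuous functions, under any normalization. He therefore builds honest confidence bands from upper bounds on the supremum of the error. This leaves a question open. A band does not need a limit for the whole process, but only for one number, the largest absolute $t$-statistic. Does that number have a limit law, and if so, which?

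Experience with density estimation suggests a Gumbel law, with a critical value that grows as the regularization is relaxed. We find a different answer when the singular values of the operator decay faster than geometrically. If $\hat s(z)$ is the heteroskedasticity-robust standard error of $\hat\varphi(z)$, then
\begin{equation}\label{eq:intro}
\sup_{z\in[0,1]}\left(\frac{\hat\varphi(z)-\varphi(z)}{\hat s(z)}\right)^2\xrightarrow{d}\chi^2_2 .
\end{equation}
The limit involves no nuisance parameter and no tuning parameter. It is the law on which \cite{working1929} based their band for a straight line, even though the number of coefficients being estimated tends to infinity. The $95\%$ critical value is $2.448$, and the usual pointwise $95\%$ intervals cover the entire function with limiting probability about $0.85$.

Two facts combine to produce Eq.~\ref{eq:intro}. First, the variance comes from the singular functions next to the regularization threshold. One of them may dominate, but near its zeros the $t$-statistic is determined by its two neighbors, so up to three singular functions matter. Second, under a link condition the singular functions approximately satisfy a three-term recurrence. At the zeros of the middle function, its two neighbors are therefore nearly proportional, with the same factor at every zero. Together they contribute only one more degree of freedom.

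\paragraph*{Contribution and related literature.} To our knowledge, Eq.~\ref{eq:intro} is the first limit law for the uniform error of a Tikhonov-regularized NPIV estimator. We also identify the decay of singular values that is necessary and sufficient for it, and we verify the conditions on the operator for one-parameter exponential families. Exponential families are the standard example of completeness in \cite{newey2003}.

The failure of weak convergence was first shown by \cite{cardot2007} for functional regression. The bands of \cite{babii2020} and \cite{babiiflorens} apply to more operators than ours, but their guarantees are one-sided and their radii come from operator-norm bounds. \cite{lob2025} obtain valid and sharp confidence balls for kernel IV regression in a reproducing kernel norm. Their main theorem assumes polynomial spectral decay, and the resulting bands follow from the Cauchy-Schwarz inequality. For sieve estimators, \cite{horowitz2012}, \cite{chen2018}, and \cite{chen2021} calibrate bands by the bootstrap, which does not require a limit law. Link conditions in NPIV are studied by \cite{chen2011}.

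Gumbel limits go back to \cite{bickel1973} and were extended to ordinary smooth deconvolution by \cite{bissantz2007}. The closest precedent for our result is \cite{vanes2008}. They obtain a Rayleigh limit for the normalized supremum distance of a kernel deconvolution estimator with known supersmooth errors. There, the two degrees of freedom are the sine and the cosine at the cut-off frequency. \cite{vanes2004} had found that the pointwise behavior of that estimator changes at exponential decay. In our problem the operator is estimated and need not be a convolution, and its singular functions are unknown. Moreover, the supremum distance itself may have no limit law, so that studentization is essential.

Section~\ref{sec:exact} defines exact bands. Section~\ref{sec:npiv} states the limit law and constructs the band. Section~\ref{sec:designs} treats exponential families and shows what happens when our conditions fail. Section~\ref{sec:conclusion} concludes. The proofs of all numbered results are in the Appendix.

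\paragraph{Notation.} We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and the inner product of $L_2$ with Lebesgue measure, and we use $\|\cdot\|$ for the operator norm as well. The supremum norm is $\|\cdot\|_\infty$, and $C^s_A$ is the H\"older ball of order $s$ and radius $A$. For an operator $T$, put $|T|=(T^*T)^{1/2}$. The relation $x\asymp y$ means that $x/y$ lies between two positive constants. The constant $C$ may change from line to line and never depends on $\alpha$, $n$, $z$, or a summation index. A random variable $R$ is Rayleigh if $R\geq0$ and $R^2\sim\chi_2^2$, that is, if $\Pr(R>y)=e^{-y^2/2}$ for $y\geq0$.

\section{Exact uniform confidence sets}\label{sec:exact}
A band $C_{n,1-\gamma}$ is honest over a class $\Pc$, in the sense of \cite{li1989}, if its smallest coverage probability over $\Pc$ is asymptotically at least $1-\gamma$. Widening a band preserves honesty, so we ask for more. We call the band \textit{exact} over $\Pc$ if
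\begin{equation*}
\sup_{P\in\Pc}\left|\Pr\left(\varphi(z)\in C_{n,1-\gamma}(z),\ \forall z\in[0,1]\right)-(1-\gamma)\right|\to0 .
\end{equation*}

We look for exact bands of the form $\hat\varphi(z)\pm y\,\hat s(z)$. When the estimation error is Gaussian, the $t$-statistic at $z$ is the inner product of a white noise with a unit vector. The law of the largest absolute $t$-statistic depends only on the set of lines spanned by these vectors. If they are all the lines through the origin in one plane, the statistic is the length of the projection of the noise on that plane, and it is Rayleigh.

In our model the unit vector goes around an approximate great circle a growing number of times. The tube formula of \cite{hotelling1939}, which is based on the length of the path, would charge for every turn. We work directly with the plane.

\section{Nonparametric IV}\label{sec:npiv}
\subsection{The model}
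Let $f$ be the density of $(Z,W)$ and $f_W$ the density of $W$. Eq.~\ref{eq:model} gives $r=T\varphi$, where
\begin{equation*}
r(w)=\E[Y|W=w]f_W(w),\qquad (T\phi)(w)=\int_0^1\phi(z)f(z,w)\dx z .
\end{equation*}
We use a single constant $A\geq1$ for all the bounds in our assumptions.

\begin{assumption}\label{as:data}
(i) The observations $(Y_i,Z_i,W_i)_{i=1}^n$ are i.i.d. and satisfy Eq.~\ref{eq:model}; (ii) $f$ is continuous and $1/A\leq f\leq A$; (iii) $|U|\leq A$ and $\E[U^2|W]\geq1/A$; (iv) $T$ is 1-1 on $L_2[0,1]$.
\end{assumption}

Let $\sigma_0\geq\sigma_1\geq\dots>0$ be the singular values of $T$, with orthonormal singular functions satisfying $Te_k=\sigma_ku_k$ and $T^*u_k=\sigma_ke_k$. The $e_k$ are continuous. The Tikhonov inverse $(\alpha I+T^*T)^{-1}T^*$ maps $\zeta$ to the function $z\mapsto\langle g_z,\zeta\rangle$, where
\begin{equation}\label{eq:g}
g_z=(\alpha I+TT^*)^{-1}f(z,\cdot)=\sum_{k\geq0}\lambda_ke_k(z)u_k,\qquad \lambda_k=\frac{\sigma_k}{\alpha+\sigma_k^2}.
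\end{equation}
The expansion holds for every $z$ because $f(z,\cdot)$ lies in the closure of the range of $T$.

The leading stochastic term of the estimator is $\nu_n(z)=n^{-1}\sum_iU_ig_z(W_i)$. Put $v(w)=\E[U^2|W=w]f_W(w)$, and let $\langle\cdot,\cdot\rangle_v$ and $\|\cdot\|_v$ refer to the measure $v(w)\dx w$. Assumption~\ref{as:data} makes $\|\cdot\|_v$ equivalent to $\|\cdot\|$. Let $\Wbb$ be the centered Gaussian process with $\E[\Wbb(g)\Wbb(g')]=\langle g,g'\rangle_v$. Then $\Gbb_\alpha(z)=\Wbb(g_z)$ has the covariance of $\sqrt n\nu_n$. For a separable version and an interval $\mathcal I\subset[0,1]$, define
\begin{equation*}
M_\alpha(\mathcal I)=\sup_{z\in \mathcal I}\frac{|\Gbb_\alpha(z)|}{\|g_z\|_v},\qquad M_\alpha=M_\alpha([0,1]).
\end{equation*}

\subsection{Ill-posedness and the limit law}
We call an orthonormal basis $(b_k)_{k\geq0}$ of $L_2[0,1]$ a \textit{three-term basis} if the $b_k$ are continuous, $1/A\leq b_0\leq A$, and
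\begin{equation}\label{eq:rec}
\tau b_k=a_{k+1}b_{k+1}+c_kb_k+a_kb_{k-1},\qquad k\geq0 .
\end{equation}
Here $b_{-1}=0$, the function $\tau:[0,1]\to[-1,1]$ is continuous and strictly monotone, and $a_k,c_k$ are numbers with $a_k\geq1/A$ for $k\geq1$. One example is the cosine basis $b_0=1$, $b_k(z)=\sqrt2\cos(k\pi z)$, with $\tau(z)=\cos(\pi z)$. The Legendre polynomials are another.

\begin{assumption}\label{as:link}
There are a three-term basis $(b_k)$, an exponent $\theta\in(0,1]$, and numbers $1=d_0\geq d_1\geq\dots>0$ such that for all $\phi\in L_2[0,1]$
\begin{equation*}
A^{-2}\sum_{k\geq0}d_k^2\langle\phi,b_k\rangle^2\leq\left\||T|^\theta\phi\right\|^2\leq A^2\sum_{k\geq0}d_k^2\langle\phi,b_k\rangle^2 .
\end{equation*}
\end{assumption}
With $\theta=1$ this is the usual two-sided link condition. It does not require the $b_k$ to be singular functions. We allow $\theta<1$ in order to cover exponential families.

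For small $\alpha$, put
\begin{equation*}
\rho_k=\frac{d_{k+1}}{d_k},\qquad N=\max\{k:\sigma_k\geq\sqrt\alpha\},\qquad \varepsilon_\alpha=\max_{|k-N|\leq2}\rho_k .
\end{equation*}
Assumption~\ref{as:link} implies $\sigma_k^\theta\asymp d_k$. Hence $\sigma_{k+1}/\sigma_k\to0$ if and only if $\rho_k\to0$, and in that case $\varepsilon_\alpha\to0$ as $\alpha\to0$.

\begin{theorem}\label{thm:law}
Suppose that Assumption~\ref{as:data} holds.
\begin{enumerate}
\item[(a)] Suppose also that Assumption~\ref{as:link} holds and that $\sigma_{k+1}/\sigma_k\to0$. For every interval $\mathcal I\subset[0,1]$ of positive length and all sufficiently small $\alpha$, there is a Rayleigh variable $R_\alpha$ such that
\begin{equation*}
\E\left|M_\alpha(\mathcal I)-R_\alpha\right|\leq C\varepsilon_\alpha .
\end{equation*}
In particular, $M_\alpha(\mathcal I)^2\xrightarrow{d}\chi^2_2$ as $\alpha\to0$.
\item[(b)] Conversely, if $M_\alpha^2\xrightarrow{d}\chi_2^2$ as $\alpha\to0$, then $\sigma_{k+1}/\sigma_k\to0$.
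\end{enumerate}
\end{theorem}
Part (b) needs no link condition. Part (a) says that covering the function on a short interval requires the same critical value as covering it everywhere. Its proof uses the Tikhonov weights only through $\lambda_k\asymp\min(1/\sigma_k,\sigma_k/\alpha)$, so it applies to iterated Tikhonov regularization as well.

\subsection{Honest confidence sets}
We now estimate both the operator and the variance. We use projection kernels, since they need no boundary correction. Let $1/h_n$ be an integer and divide the unit cube into cells of side $h_n$. Let $K_z$ and $K_w$ be the kernels of the orthogonal projections, in $L_2[0,1]$ and $L_2[0,1]^q$, onto functions that are polynomials of degree at most $\lfloor s\rfloor$ in each variable on each cell. Here $s$ is the smoothness of $f$. Put
\begin{equation*}
\hat f(z,w)=\frac1n\sum_{i=1}^nK_z(z,Z_i)K_w(w,W_i),\qquad \hat r(w)=\frac1n\sum_{i=1}^nY_iK_w(w,W_i).
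\end{equation*}
Let $\hat T$ be the operator with kernel $\hat f$, and let $\hat g_z=(\alpha_nI+\hat T\hat T^*)^{-1}\hat f(z,\cdot)$. The estimator $\hat\varphi=(\alpha_nI+\hat T^*\hat T)^{-1}\hat T^*\hat r$ and its standard error are
\begin{equation*}
\hat\varphi(z)=\frac1n\sum_{i=1}^nY_i\,\hat g_z(W_i),\qquad \hat s(z)=\frac1n\left(\sum_{i=1}^n\hat U_i^2\,\hat g_z(W_i)^2\right)^{1/2},
\end{equation*}
where $\hat U_i=Y_i-\hat\varphi(Z_i)$. Our band is
\begin{equation}\label{eq:band}
C_{n,1-\gamma}(z)=\left[\hat\varphi(z)\pm\sqrt{2\log(1/\gamma)}\;\hat s(z)\right],\qquad z\in[0,1].
\end{equation}

\begin{assumption}\label{as:rates}
(i) $\rho_k\to0$ and $\log d_{k+1}/\log d_k\to1$; (ii) $f\in C^s_A$; (iii) $\varphi=(T^*T)^\beta T^*\psi$ with $\beta>0$ and $\|\psi\|\leq A$; (iv) for some $\kappa>0$ and all large $n$,
\begin{equation*}
\frac{\delta_n}{\sqrt{\alpha_nh_n^q}}+\sqrt{n\alpha_n}\left(\delta_n+\alpha_n^{(\beta+1/2)\wedge1}\right)\leq n^{-\kappa},\qquad\text{where}\quad \delta_n=\sqrt{\frac{\log n}{nh_n^{1+q}}}+h_n^s .
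\end{equation*}
\end{assumption}
Condition (i) holds for factorial decay and for $d_k=\exp(-k^\varsigma)$ with $\varsigma>1$. Condition (iii) is the source condition of \cite{babii2020}. As he points out, it is a strong requirement on $\varphi$ in severely ill-posed models.

Condition (iv) calls for undersmoothing. With $h_n\asymp n^{-1/(2s+1+q)}$ and $\alpha_n=n^{-c_\alpha}$, it holds whenever
\begin{equation*}
\max\left\{\frac{1}{(2\beta+2)\wedge3},\ \frac{1+q}{2s+1+q}\right\}<c_\alpha<\frac{2s-q}{2s+1+q}.
\end{equation*}
For example, with one instrument and $s>2$, the choice $\alpha_n=n^{-1/2}$ works for every $\beta>0$.

Let $\Pc$ be any class of models that satisfy Assumptions~\ref{as:data}--\ref{as:rates} with common $A,\theta,s,\beta$. The basis $(b_k)$ may vary over $\Pc$. So may the sequence $(d_k)$, provided that $\inf_{\Pc}d_k>0$ for each $k$ and that the limits in Assumption~\ref{as:rates} (i) are uniform. Neither is needed to compute the band.

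\begin{theorem}\label{thm:band}
For such a class $\Pc$,
\begin{equation*}
\sup_{P\in\Pc}\ \sup_{y\geq0}\left|\Pr\left(\sup_{z\in[0,1]}\frac{|\hat\varphi(z)-\varphi(z)|}{\hat s(z)}>y\right)-e^{-y^2/2}\right|\to0 .
\end{equation*}
Hence the band in Eq.~\ref{eq:band} is exact over $\Pc$ for every $\gamma\in(0,1)$. For every $\epsilon>0$, its diameter is $O_p(n^\epsilon/\sqrt{n\alpha_n})$, uniformly over $\Pc$.
\end{theorem}
The only distributional approximation in the proof is the central limit theorem in $\R^2$. Thus inference based on a central limit theorem is possible in these models, although the process does not converge.

The bands of \cite{babii2020} have radius of order at least $1/(\alpha_n\sqrt{nh_n^q})$, and under his tuning conditions they shrink more slowly than $n^{-1/4}$. On our smaller class of operators, if $\beta\geq1/2$ and $s\geq1+q$, we can take $c_\alpha$ close to $1/3$. The diameter then shrinks at a rate arbitrarily close to $n^{-1/3}$.

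\section{Exponential families and other designs}\label{sec:designs}
\subsection{Exponential families}
Link conditions are usually assumed. The next result derives ours from the form of the density.

\begin{theorem}\label{thm:exp}
Suppose that
\begin{equation*}
f(z,w)=f_1(z)f_2(w)\exp\{\tau(z)\mu(w)\},
\end{equation*}
where $f_1$ and $f_2$ are continuous and positive, $\tau$ is continuously differentiable with a non-vanishing derivative, and $\mu$ is continuous. Suppose that $\mu(W)$ has a density bounded away from zero and infinity on the range of $\mu$. Let $4c$ be the product of the lengths of the ranges of $\tau$ and $\mu$. Then $T$ is 1-1, and Assumptions~\ref{as:link} and \ref{as:rates} (i) hold for some $A$ with
\begin{equation*}
\theta=\frac12,\qquad d_k^2=1\wedge\frac{(c/4)^k}{k!}.
\end{equation*}
\end{theorem}
The theorem covers every bivariate normal density with non-zero correlation, restricted to a rectangle. A truncated normal design is the one used in the simulations of \cite{babii2020}. The basis consists of weighted orthogonal polynomials. Factorial decay of the spectrum and a close relation to Legendre polynomials are familiar for the kernel $e^{iczw}$; see \cite{slepian1961} and \cite{widom1964}. Our argument uses no differential equation and places no smoothness requirement on $f_1$ and $f_2$.

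\subsection{Slower decay}
The term ``severely ill-posed'' is commonly applied to $d_k=\exp(-k^\varsigma)$ for all $\varsigma>0$. For uniform inference, this range splits into three regimes.

\begin{proposition}\label{prop:three}
Suppose that Assumptions~\ref{as:data} and \ref{as:link} hold with the cosine basis and $d_k=\exp(-k^\varsigma)$, and let $\alpha\to0$.
\begin{enumerate}
\item[(a)] If $\varsigma<1$, then $M_\alpha\to\infty$ in probability.
\item[(b)] If $\varsigma=1$, then $M_\alpha=O_p(1)$, but $M_\alpha^2$ does not converge in distribution to $\chi_2^2$ along any sequence.
\item[(c)] If $\varsigma>1$, then $M_\alpha^2\xrightarrow{d}\chi_2^2$.
\end{enumerate}
The conclusion of (a) holds under Assumption~\ref{as:data} alone whenever $\sigma_k\asymp\sigma_k'$ for some sequence with $\sigma'_{k+1}/\sigma'_k\to1$.
\end{proposition}
The last statement includes polynomial decay. The band in Eq.~\ref{eq:band} should therefore not be used in mildly ill-posed models.

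\subsection{The role of studentization and of the link condition}
Bands of constant width depend on the law of $\|\Gbb_\alpha\|_\infty$. This law keeps changing with the position of $\sqrt\alpha$ between consecutive singular values.

\begin{proposition}\label{prop:sup}
Suppose that the conditions of Theorem~\ref{thm:law} (a) hold with the cosine basis and $v\equiv1$. Then, with independent standard normal variables $\xi_k=\Wbb(u_k)$,
\begin{equation*}
\frac{\|\Gbb_\alpha\|_\infty}{\sqrt2(\lambda_N+\lambda_{N+1})}=\frac{\lambda_N|\xi_N|+\lambda_{N+1}|\xi_{N+1}|}{\lambda_N+\lambda_{N+1}}+o_p(1).
\end{equation*}
No centering and scaling gives $\|\Gbb_\alpha\|_\infty$ a non-degenerate limit law as $\alpha\to0$.
\end{proposition}

Finally, fast decay alone does not give the Rayleigh law. Take $q=1$, $v\equiv1$, and $f(z,w)=1+\sum_{k\geq1}\sigma_ke_k(z)e_k(w)$ with
\begin{equation*}
\sigma_k=\exp(-k^2)/10,\qquad e_{2j-1}(z)=\sqrt2\cos(2\pi jz),\qquad e_{2j}(z)=\sqrt2\sin(2\pi jz).
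\end{equation*}
Let $\alpha=\sigma_{2j}\sigma_{2j+1}$, where $j\to\infty$ through even integers. Then $\lambda_{2j}=\lambda_{2j+1}$, and the sum of the other weights is of smaller order. So $g_{1/(4j)}$ and $g_0$ are asymptotically parallel to $u_{2j}$ and $u_{2j+1}$. The vector $g_{1/4}$ is orthogonal to both, because $e_{2j}$ and $e_{2j+1}$ vanish at $1/4$. The three $t$-statistics are asymptotically independent, so $\limsup\Pr(M_\alpha\leq y)\leq y^3$. For small $y$ this is below the Rayleigh probability. The link to a three-term basis excludes such common zeros.

\section{Conclusions}\label{sec:conclusion}
The failure of the functional central limit theorem does not prevent pivotal uniform inference with the Tikhonov estimator. Under a link condition, the square of the largest Gaussian $t$-statistic converges to $\chi^2_2$ exactly when the ratio of consecutive singular values tends to zero. This yields an exact band that needs only pointwise standard errors, and it covers exponential-family first stages.

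Our results are limited to a scalar regressor, and the band relies on a source condition and on undersmoothing. The error bound in Theorem~\ref{thm:law} decreases slowly: for exponential families and polynomial $\alpha_n$, it is of order $(\log\log n/\log n)^{1/2}$. We have not studied the accuracy of the band in finite samples.

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{A.\arabic{section}}
\renewcommand{\theequation}{A.\arabic{equation}}
\begin{center}{\LARGE\textbf{APPENDIX}}\end{center}

\section{Reduction to a plane}
Assumptions~\ref{as:data} and \ref{as:link} are in force throughout this section. All constants, and all thresholds for ``small $\alpha$'', are uniform over a class $\Pc$ as in Theorem~\ref{thm:band}.

Put $B_k=(b_k^2+b_{k+1}^2)^{1/2}$ and $L=4A$. Since $|\tau|\leq1$, orthonormality gives $a_{k+1}\leq1$ and $|c_k|\leq1$. Solving Eq.~\ref{eq:rec} forward and backward gives $B_{k+1}\leq LB_k$ and $B_k\leq LB_{k+1}$. Also $1/A\leq B_0\leq3A^2$. Hence, pointwise on $[0,1]$,
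\begin{equation}\label{eq:growth}
B_l\leq L^{|l-k|}B_k,\qquad A^{-1}L^{-k}\leq B_k\leq3A^2L^k .
\end{equation}
We choose the sign of each pair $(e_k,u_k)$ so that $\langle e_k,b_k\rangle\geq0$, and we set $\rho_{-1}=0$.

\begin{lemma}\label{lem:local}
For all $k$ and $l$,
\begin{equation}\label{eq:local}
A^{-1}d_k\leq\sigma_k^\theta\leq Ad_k,\qquad |\langle e_k,b_l\rangle|\leq A^2\min\left(\frac{d_k}{d_l},\frac{d_l}{d_k}\right).
\end{equation}
If $\rho_k\to0$, then
\begin{equation}\label{eq:sums}
\sum_{l>k}L^{l-k}\frac{d_l}{d_k}\leq C\rho_k,\qquad \sum_{l<k}L^{k-l}\frac{d_k}{d_l}\leq C\rho_{k-1},
\end{equation}
and, pointwise on $[0,1]$,
\begin{equation}\label{eq:close}
|e_k-b_k|\leq C(\rho_{k-1}+\rho_k)B_k,\qquad |e_k|\leq CB_k .
\end{equation}
\end{lemma}
\begin{proof}
The first claim in Eq.~\ref{eq:local} follows from the min-max principle. Assumption~\ref{as:link} with $\phi=e_k$ gives $d_l|\langle e_k,b_l\rangle|\leq A\sigma_k^\theta$. With $\phi=b_l$ it gives $\sigma_k^\theta|\langle e_k,b_l\rangle|\leq Ad_l$. The second claim follows.

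All $\rho_j$ are at most one, and $L\rho_j\leq1/2$ for all $j\geq j_0$, for some $j_0$. So a product of $i$ factors $L\rho_j$ with distinct indices is at most $(2L)^{j_0}2^{-i}$. Write each term in Eq.~\ref{eq:sums} as such a product, take out the factor $L\rho_k$ or $L\rho_{k-1}$, and sum the geometric series.

By Eqs.~\ref{eq:growth}--\ref{eq:sums}, the series $\sum_l\langle e_k,b_l\rangle b_l$ converges uniformly, so it equals $e_k$ everywhere. Its terms with $l\neq k$ sum in absolute value to at most $C(\rho_{k-1}+\rho_k)B_k$. For the remaining term,
\begin{equation*}
0\leq1-\langle e_k,b_k\rangle\leq1-\langle e_k,b_k\rangle^2=\sum_{l\neq k}\langle e_k,b_l\rangle^2\leq C(\rho_{k-1}+\rho_k).
\end{equation*}
This proves Eq.~\ref{eq:close}.
\end{proof}

The next lemma is the main step. Its error bound is relative to the size of $g_z$ at each point, including the points where the dominant singular function vanishes.

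\begin{lemma}\label{lem:plane}
Suppose that $\rho_k\to0$. For small $\alpha$ there are an index $m\in\{N,N+1\}$, orthogonal vectors $\eta_1,\eta_2\in\mathrm{span}(u_{m-1},u_m,u_{m+1})$ with norms in $[1,2A]$, and a continuous function $x:[0,1]\to\R^2\setminus\{0\}$ such that:
\begin{enumerate}
\item[(i)] $g_z=x_1(z)\eta_1+x_2(z)\eta_2+\sum_kD_k(z)u_k$, where $\sum_k\sup_z\{|D_k(z)|/|x(z)|\}\leq C\varepsilon_\alpha$;
\item[(ii)] on any interval that contains three zeros of $b_m$, and in particular on $[0,1]$, the curve $x$ meets every line through the origin;
\item[(iii)] $\inf_z|x(z)|\geq(CL^N\sigma_{N-1})^{-1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\varepsilon=\varepsilon_\alpha$. Since $d_{N+1}\leq A\alpha^{\theta/2}$, we have $N\to\infty$ and $\varepsilon\to0$.

\textit{Step 1: the weights.} The weight $\lambda_k$ lies between $\min(1/\sigma_k,\sigma_k/\alpha)$ and half of that number. For $l>k$, Eq.~\ref{eq:local} gives $\sigma_l/\sigma_k\leq(\sigma_l/\sigma_k)^\theta\leq A^2d_l/d_k$. Therefore
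\begin{equation}\label{eq:weights}
\frac{\lambda_l}{\lambda_k}\leq C\frac{d_k}{d_l}\quad(l<k\leq N),\qquad \frac{\lambda_l}{\lambda_k}\leq C\frac{d_l}{d_k}\quad(l>k\geq N+1).
\end{equation}
Let $m$ be the one of $N,N+1$ with the larger weight, breaking ties arbitrarily. Label its neighbors $\{m',m''\}=\{m-1,m+1\}$ so that $\lambda_{m''}\leq\lambda_{m'}$. By Eq.~\ref{eq:weights}, the neighbor outside $\{N,N+1\}$ has weight at most $C\varepsilon\lambda_m$. Since $m-1\leq N<m+1$, we may also apply Eqs.~\ref{eq:weights} and \ref{eq:sums} with $k=m-1$ and with $k=m+1$. For small $\alpha$ we obtain
\begin{equation}\label{eq:order}
\lambda_{m'}\leq\lambda_m,\qquad \lambda_{m''}\leq C\varepsilon\lambda_m,\qquad \sum_{|l-m|\geq2}L^{|l-m|}\lambda_l\leq C\varepsilon\lambda_{m'} .
\end{equation}

\textit{Step 2: the curve.} Put $x=(\lambda_me_m,\lambda_{m'}e_{m'})$ and $B=(b_m^2+b_{m'}^2)^{1/2}$, so that $B$ is $B_{m-1}$ or $B_m$. By Eqs.~\ref{eq:growth} and \ref{eq:close},
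\begin{equation}\label{eq:three}
|e_k-b_k|\leq C\varepsilon B\quad(|k-m|\leq1),\qquad |e_l|\leq CL^{|l-m|}B\quad(l\geq0).
\end{equation}
For small $\alpha$, the vector $(e_m,e_{m'})$ is therefore within $B/2$ of $(b_m,b_{m'})$. Hence
\begin{equation}\label{eq:xlow}
|x|\geq\lambda_{m'}B/2>0 .
\end{equation}
Since $\lambda_{m'}\geq\lambda_{m-1}\geq1/(2\sigma_{N-1})$, Eq.~\ref{eq:growth} gives (iii).

\textit{Step 3: the third singular function.} Eq.~\ref{eq:rec} at $k=m$ shows that $|b_{m''}+a_*b_{m'}|\leq2A|b_m|$, where $a_*$ is either $a_m/a_{m+1}$ or $a_{m+1}/a_m$. The number $a_*$ is at most $A$ and does not depend on $z$. By Eq.~\ref{eq:three},
\begin{equation*}
|e_{m''}+a_*e_{m'}|\leq2A|e_m|+C\varepsilon B .
\end{equation*}
Define
\begin{equation*}
\eta_1=u_m,\qquad \eta_2=u_{m'}-a_*\frac{\lambda_{m''}}{\lambda_{m'}}u_{m''} .
\end{equation*}
By Eq.~\ref{eq:g}, the expansion in (i) holds with $D_m=D_{m'}=0$, with $D_{m''}=\lambda_{m''}(e_{m''}+a_*e_{m'})$, and with $D_l=\lambda_le_l$ for $|l-m|\geq2$. Eqs.~\ref{eq:order}--\ref{eq:xlow} give
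\begin{equation*}
|D_{m''}|\leq C\varepsilon\lambda_m|e_m|+C\varepsilon\lambda_{m'}B\leq C\varepsilon|x|,\qquad |D_l|\leq CL^{|l-m|}\frac{\lambda_l}{\lambda_{m'}}|x| .
\end{equation*}
Summing over $l$ with Eq.~\ref{eq:order} proves (i).

\textit{Step 4: rotation.} By Eq.~\ref{eq:rec}, $b_k=b_0\,p_k(\tau)$, where the $p_k$ are the orthonormal polynomials for the image of $b_0^2\dx z$ under $\tau$. We use two classical facts \citep[Sections 3.2--3.3]{szego1975}. The polynomial $p_k$ has $k$ simple zeros in $\tau([0,1])$, and the Christoffel-Darboux formula gives $p_{k+1}'p_k-p_k'p_{k+1}>0$.

It follows that the polar angle of $(b_m,b_{m'})$ is strictly monotone. It changes by $2\pi$ between the first and the last of three consecutive zeros of $b_m$. By Step 2, the angle between $(e_m,e_{m'})$ and $(b_m,b_{m'})$ never exceeds $\pi/6$. So the polar angle of $(e_m,e_{m'})$ changes by more than $\pi$, and this curve meets every line through the origin. An invertible linear map preserves that property, which proves (ii).
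\end{proof}

\section{The Gaussian limit law}
The next lemma gives the negative results. It does not use the link condition.

\begin{lemma}\label{lem:points}
Suppose that Assumption~\ref{as:data} holds, and let $\lambda_{(1)}\geq\lambda_{(2)}\geq\dots$ be the ordered weights.
\begin{enumerate}
\item[(i)] If $\lambda_{(3)}\geq\omega\lambda_{(1)}$ with $\omega>0$, then $\Pr(M_\alpha\leq y)\leq Cy^3$ for all $y>0$, where $C$ depends only on $A$ and $\omega$.
\item[(ii)] If $\lambda_{(1)}^2/\sum_k\lambda_k^2\to0$ as $\alpha\to0$, then $M_\alpha\to\infty$ in probability.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider the Hilbert-Schmidt operator
\begin{equation*}
S\phi=\int\phi(z)g_z\dx z=\sum_k\lambda_k\langle\phi,e_k\rangle u_k
\end{equation*}
from $L_2[0,1]$ to $L_2(v\,\dx w)$. By the min-max principle, its ordered singular values are comparable to the $\lambda_{(i)}$. Let $\pi_1\geq\pi_2\geq\dots$ be their squares, normalized to sum to one.

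Draw $z_1,\dots,z_j$ independently from the density proportional to $\|g_z\|_v^2$. Each unit vector $g_{z_l}/\|g_{z_l}\|_v$ has second-moment operator $SS^*/\mathrm{tr}(SS^*)$. In an eigenbasis of this operator, its coordinates have second moments $\pi_i$ and zero cross moments. By the Cauchy-Binet formula, the Gram determinant of the $j$ unit vectors is the sum of the squared $j\times j$ minors of their coordinate matrix. The minor with rows $i_1<\dots<i_j$ has expected square $j!\,\pi_{i_1}\cdots\pi_{i_j}$. Hence there are fixed points $z_1,\dots,z_j$ at which the correlation matrix of $\Gbb_\alpha$ has determinant at least
\begin{equation*}
\sum_{i_1,\dots,i_j\ \mathrm{distinct}}\pi_{i_1}\cdots\pi_{i_j}\geq(1-\pi_1-\dots-\pi_{j-1})^{j-1}.
\end{equation*}

In case (i), $\pi_3\geq\pi_1/C$, so $1-\pi_1-\pi_2\geq\max(\pi_1/C,1-2\pi_1)$ is bounded away from zero. Three of the $t$-statistics therefore have a bounded joint density, which gives the claim.

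In case (ii), $\pi_1\to0$. For each fixed $j$ the determinant tends to one, so the correlation matrix tends to the identity. Thus $\limsup\Pr(M_\alpha\leq y)\leq\Pr(|N(0,1)|\leq y)^j$ for every $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
(a) For a compactly supported measure, any interval of positive mass contains a zero of every orthogonal polynomial of sufficiently high degree \citep[Theorem 6.1.1]{szego1975}. Apply this to three disjoint subintervals of $\tau(\mathcal I)$. For small $\alpha$, Lemma~\ref{lem:plane} (ii) then holds on $\mathcal I$.

Put $\bar g_z=x_1(z)\eta_1+x_2(z)\eta_2$. As $z$ ranges over $\mathcal I$, this vector spans every line through the origin in the plane $V=\mathrm{span}(\eta_1,\eta_2)$. Therefore
\begin{equation*}
R_\alpha=\sup_{z\in \mathcal I}\frac{|\Wbb(\bar g_z)|}{\|\bar g_z\|_v}=\max_{g\in V,\ \|g\|_v=1}|\Wbb(g)|
\end{equation*}
is exactly Rayleigh. We have $\|\bar g_z\|_v\asymp|x(z)|$, and Lemma~\ref{lem:plane} (i) gives $\|g_z\|_v/\|\bar g_z\|_v=1+O(\varepsilon_\alpha)$ uniformly in $z$. Consequently
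\begin{equation*}
|M_\alpha(\mathcal I)-R_\alpha|\leq C\varepsilon_\alpha R_\alpha+C\sum_k\sup_z\frac{|D_k(z)|}{|x(z)|}\,|\Wbb(u_k)| .
\end{equation*}
Taking expectations proves (a).

(b) Suppose that $\sigma_{k+1}/\sigma_k\geq\omega>0$ for infinitely many $k$. Along these indices take $\alpha=\sigma_{k-1}\sigma_k$, which tends to zero. The function $\sigma\mapsto\sigma/(\alpha+\sigma^2)$ is unimodal with mode $\sqrt\alpha$. So the two largest weights are $\lambda_{k-1}=\lambda_k$, and $\lambda_{k+1}\geq\omega\lambda_k$. Lemma~\ref{lem:points} (i) gives $\Pr(M_\alpha\leq y)\leq Cy^3$ along this sequence. For small $y$ this is less than $1-e^{-y^2/2}$, which rules out the Rayleigh limit.
\end{proof}

\section{The NPIV estimator}
\begin{proof}[Proof of Theorem~\ref{thm:band}]
Since the Rayleigh law is continuous, it suffices to prove convergence in distribution, and the diameter bound, along an arbitrary sequence of models in $\Pc$. We drop the subscript $n$ from $\alpha$, $h$, and $\delta$. We write $X_n\lessapprox y_n$ if $X_n=O_p(n^\epsilon y_n)$ for every $\epsilon>0$. Every bound on a function of $z$ refers to its supremum over $z$.

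Assumption~\ref{as:rates} (iv) implies, for large $n$,
\begin{equation}\label{eq:tuning}
n^{-1+2\kappa}\leq\alpha\leq n^{-1/3},\qquad \frac{\delta}{\sqrt\alpha}\leq n^{-\kappa},\qquad h^{s-q/2}\leq n^{-\kappa},\qquad \sqrt nh^{2s}\leq n^{-2\kappa}.
\end{equation}
The last inequality comes from multiplying the bounds on $\delta/\sqrt\alpha$ and $\sqrt{n\alpha}\,\delta$.

\textit{Step 1: population bounds.} By Eqs.~\ref{eq:growth} and \ref{eq:close}, $\|e_k\|_\infty\leq CL^k$. The $\sigma_k$ decay faster than any geometric sequence, so $\sum_k\sigma_k^\epsilon\|e_k\|_\infty\leq C_\epsilon$ for every $\epsilon>0$. Hence, for $j\geq1$,
\begin{equation*}
\sum_k\frac{\sigma_k^j}{\alpha+\sigma_k^2}\|e_k\|_\infty\leq C_\epsilon\sup_{0<\sigma\leq A}\frac{\sigma^{j-\epsilon}}{\alpha+\sigma^2}.
\end{equation*}
Write $\varphi=T^*\chi$ with $\chi=(TT^*)^\beta\psi$, so that $\|\chi\|\leq C$. Taking $j=1$, $j=2$, and $j=2\beta+1$ in turn, we get
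\begin{equation}\label{eq:pop}
\|g_z\|\lessapprox\alpha^{-1/2},\qquad \|T^*g_z\|\lessapprox1,\qquad \alpha|\langle g_z,\chi\rangle|\lessapprox\alpha^{(\beta+1/2)\wedge1}.
\end{equation}
Assumption~\ref{as:rates} (i) and Eq.~\ref{eq:local} give $N=o(\log n)$ and $\sigma_k=\sqrt\alpha\,n^{o(1)}$ for $|k-N|\leq2$. By Lemma~\ref{lem:plane} (iii),
\begin{equation}\label{eq:inf}
1/|x(z)|\lessapprox\sqrt\alpha .
\end{equation}

\textit{Step 2: sampling bounds.} Let $\Pi_z$ and $\Pi_w$ be the two projections, and let $\Sc$ be the range of $\Pi_w$. The projections approximate functions in $C^s_A$ uniformly within $Ch^s$. Moreover, $\|g\|_\infty\leq Ch^{-q/2}\|g\|$ for $g\in\Sc$, and $\|K_w(\cdot,w)\|\leq Ch^{-q/2}$.

Use the orthonormal basis of rescaled Legendre polynomials on each cell. Bernstein's inequality and a union bound over the $O(h^{-1-q})$ coefficients give $\|\hat f-f\|_\infty=O_p(\delta)$. The same argument applies to the empirical Gram matrices of $\Sc$, which are block diagonal with blocks of bounded size. It gives, uniformly over $g\in\Sc$,
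\begin{equation}\label{eq:gram}
\frac1n\sum_iU_i^2g(W_i)^2=(1+o_p(1))\|g\|_v^2,\qquad \frac1n\sum_ig(W_i)^2=O_p(1)\|g\|^2 .
\end{equation}

Next, $\hat r-\hat T\varphi=\zeta+\zeta'$, where
\begin{equation*}
\zeta=\frac1n\sum_iU_iK_w(\cdot,W_i),\qquad \zeta'=\frac1n\sum_i(\varphi-\Pi_z\varphi)(Z_i)K_w(\cdot,W_i).
\end{equation*}
Smoothness of $f$ gives $\|T(I-\Pi_z)\|\leq Ch^s$. Since $\varphi=T^*\chi$, it also gives $\|\varphi-\Pi_z\varphi\|_\infty\leq Ch^s$. We have $\E\zeta=0$ and $\E\zeta'=\Pi_wT(I-\Pi_z)^2\varphi$. Computing variances, we find
\begin{equation}\label{eq:zeta}
\sqrt n\|\zeta\|=O_p(h^{-q/2}),\qquad \sqrt n\|\zeta'\|=O_p(\sqrt nh^{2s}+h^{s-q/2})=O_p(n^{-\kappa}).
\end{equation}

\textit{Step 3: the estimated operator.} Put $\Delta=\hat T-T$, so that $\|\Delta\|=O_p(\delta)$. The definitions of $g_z$ and $\hat g_z$ give
\begin{equation*}
(\alpha I+\hat T\hat T^*)(\hat g_z-g_z)=(\hat f-f)(z,\cdot)-\Delta T^*g_z-\hat T\Delta^*g_z .
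\end{equation*}
With $H=(\alpha I+\hat T\hat T^*)^{-1}$, we have $\|H\|\leq1/\alpha$, $\|H\hat T\|\leq\alpha^{-1/2}$, and $\|\hat T^*H\hat T\|\leq1$. Eq.~\ref{eq:pop} then yields
\begin{equation}\label{eq:ghat}
\|\hat g_z-g_z\|\lessapprox\delta/\alpha,\qquad \|\hat T^*(\hat g_z-g_z)\|\lessapprox\delta/\sqrt\alpha .
\end{equation}
In particular, $\|\hat g_z\|\lessapprox\alpha^{-1/2}$ and $\|\hat T^*\hat g_z\|\lessapprox1$. Now substitute $\varphi=\hat T^*\chi-\Delta^*\chi$ and use $\hat f(z,\cdot)-\hat T\hat T^*\hat g_z=\alpha\hat g_z$. This gives
\begin{equation*}
\varphi(z)-\langle\hat g_z,\hat T\varphi\rangle=\alpha\langle\hat g_z,\chi\rangle-(\Delta^*\chi)(z)+\langle\hat T^*\hat g_z,\Delta^*\chi\rangle .
\end{equation*}
Since $\|\Delta^*\chi\|_\infty=O_p(\delta)$, Eqs.~\ref{eq:pop} and \ref{eq:ghat} imply
\begin{equation}\label{eq:bias}
|\varphi(z)-\langle\hat g_z,\hat T\varphi\rangle|\lessapprox\alpha^{(\beta+1/2)\wedge1}+\delta .
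\end{equation}

\textit{Step 4: linearization.} Since $\hat\varphi(z)=\langle\hat g_z,\hat r\rangle$,
\begin{equation*}
\hat\varphi(z)-\varphi(z)-\langle g_z,\zeta\rangle=\langle\hat g_z-g_z,\zeta\rangle+\langle\hat g_z,\zeta'\rangle+\langle\hat g_z,\hat T\varphi\rangle-\varphi(z).
\end{equation*}
Combining Eq.~\ref{eq:inf} with Eqs.~\ref{eq:zeta}--\ref{eq:bias},
\begin{equation*}
\frac{\sqrt n\,|\hat\varphi(z)-\varphi(z)-\langle g_z,\zeta\rangle|}{|x(z)|}\lessapprox\frac{\delta}{\sqrt{\alpha h^q}}+n^{-\kappa}+\sqrt{n\alpha}\left(\alpha^{(\beta+1/2)\wedge1}+\delta\right)\leq2n^{-\kappa}.
\end{equation*}
For every $g\in L_2$ we have $\sqrt n\langle g,\zeta\rangle=n^{-1/2}\sum_iU_i(\Pi_wg)(W_i)$, whose second moment is at most $C\|g\|^2$. By Lemma~\ref{lem:plane} (i),
\begin{equation*}
\E\sup_z\frac{\left|\sum_kD_k(z)\sqrt n\langle u_k,\zeta\rangle\right|}{|x(z)|}\leq C\varepsilon_\alpha\to0 .
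\end{equation*}
With $\Xi_n=\sqrt n(\langle\eta_1,\zeta\rangle,\langle\eta_2,\zeta\rangle)^\top=O_p(1)$, we conclude that
\begin{equation}\label{eq:linear}
\sqrt n(\hat\varphi(z)-\varphi(z))=x(z)^\top\Xi_n+o_p(1)|x(z)|
\end{equation}
uniformly in $z$. As $|x(z)|\leq\|g_z\|$, it follows that $\|\hat\varphi-\varphi\|_\infty\lessapprox(n\alpha)^{-1/2}\leq n^{-\kappa}$.

\textit{Step 5: the standard error.} Let $\Gamma=(\langle\eta_j,\eta_l\rangle_v)_{j,l\leq2}$. Its eigenvalues are bounded away from zero and infinity. We have $\hat g_z\in\Sc$ and $\max_i|\hat U_i-U_i|=o_p(1)$. Eq.~\ref{eq:gram} and the triangle inequality for the empirical norm give $\sqrt n\hat s(z)=(1+o_p(1))\|\hat g_z\|_v$. By Eqs.~\ref{eq:tuning}, \ref{eq:inf}, and \ref{eq:ghat}, $\|\hat g_z-g_z\|=o_p(1)|x(z)|$. Together with Lemma~\ref{lem:plane} (i), this gives
\begin{equation}\label{eq:se}
\sqrt n\,\hat s(z)=(1+o_p(1))\left(x(z)^\top\Gamma x(z)\right)^{1/2}
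\end{equation}
uniformly in $z$. The diameter bound now follows from Eq.~\ref{eq:pop}.

\textit{Step 6: the limit.} By Eqs.~\ref{eq:linear} and \ref{eq:se} and Lemma~\ref{lem:plane} (ii),
\begin{equation*}
\sup_z\frac{|\hat\varphi(z)-\varphi(z)|}{\hat s(z)}=\sup_z\frac{|x(z)^\top\Xi_n|}{(x(z)^\top\Gamma x(z))^{1/2}}+o_p(1)=|\Gamma^{-1/2}\Xi_n|+o_p(1).
\end{equation*}
For $|k-m|\leq1$, the identity $u_k=Te_k/\sigma_k$ gives $\|u_k-\Pi_wu_k\|\leq Ch^s/\sigma_k\to0$. Hence $\Xi_n$ has covariance matrix $\Gamma+o(1)$. It is a sum of $n$ i.i.d. centered vectors bounded by $C/\sqrt{nh^q}\to0$. By Lindeberg's theorem, $\Gamma^{-1/2}\Xi_n\xrightarrow{d}N(0,I_2)$, and the length of this limit is Rayleigh.
\end{proof}

\section{Exponential families and other designs}
\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Center and rescale $\tau$ and $\mu$, and absorb the resulting factors in $f_1$ and $f_2$. We may then assume that both functions have range $[-1,1]$ and that $f=f_1f_2e^{c\tau\mu}$.

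Let $T_0$ be the operator on $L_2[-1,1]$ with kernel $e^{ctt'}$. It is non-negative, because
\begin{equation*}
\langle T_0g,g\rangle=\sum_{j\geq0}\frac{c^j}{j!}\langle g,t^j\rangle^2 .
\end{equation*}
The map $Jg=f_1\cdot(g\circ\tau)$ is an isomorphism from $L_2[-1,1]$ onto $L_2[0,1]$, and $(T\phi)(w)=f_2(w)(T_0J^*\phi)(\mu(w))$. Since $f_W$ is bounded away from zero and infinity, so is the density of the image of Lebesgue measure under $\mu$. Therefore
\begin{equation*}
\|T\phi\|\asymp\|T_0J^*\phi\|\asymp\|JT_0J^*\phi\| .
\end{equation*}
In other words, $T^*T$ and $(JT_0J^*)^2$ are comparable as quadratic forms. The square root is operator monotone, so $|T|$ and $JT_0J^*$ are comparable as well.

Let $Q_k$ be the monic Legendre polynomials, which satisfy $\|Q_k\|\asymp2^{-k}$. Put $\phi_k=JQ_k/\|Q_k\|$. By Lemma~\ref{lem:legendre} below,
\begin{equation}\label{eq:half}
\left\||T|^{1/2}\phi\right\|^2\asymp\langle T_0J^*\phi,J^*\phi\rangle\asymp\sum_k\frac{c^k}{k!}\langle J^*\phi,Q_k\rangle^2\asymp\sum_kd_k^2\langle\phi,\phi_k\rangle^2 .
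\end{equation}

Let $(b_k)$ be the orthonormal basis obtained from $(\phi_k)$ by the Gram-Schmidt process. The Gram matrix of $\phi_0,\dots,\phi_k$ has eigenvalues in $[\|J^{-1}\|^{-2},\|J\|^2]$. Hence, uniformly in $k$,
\begin{equation*}
\sum_{l\leq k}\langle\phi,\phi_l\rangle^2\asymp\sum_{l\leq k}\langle\phi,b_l\rangle^2 .
\end{equation*}
Multiply by $d_k^2-d_{k+1}^2\geq0$ and sum over $k$. This replaces $\phi_k$ by $b_k$ in Eq.~\ref{eq:half}, which proves the link inequality and the injectivity of $T$.

It remains to check that $(b_k)$ is a three-term basis. We have $b_k=f_1\,p_k(\tau)$, where the $p_k$ are the orthonormal polynomials for the weight $(f_1^2/|\tau'|)\circ\tau^{-1}$. So Eq.~\ref{eq:rec} holds with $a_k=\ell_k/\ell_{k-1}$, where $\ell_k$ is the smallest weighted $L_2$ norm of a monic polynomial of degree $k$. The weight is bounded away from zero and infinity, so $\ell_k\asymp\|Q_k\|\asymp2^{-k}$ and $\inf_ka_k>0$. Finally, $b_0$ is a positive multiple of $f_1$. Assumption~\ref{as:rates} (i) follows from the formula for $d_k$.
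\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:three}]
Part (c) is Theorem~\ref{thm:law} (a).

By Eq.~\ref{eq:local}, part (a) is a special case of the last statement, which we now prove. There is $\omega>0$ such that, for every fixed $j$ and all large $N$, $\sigma_{N+j}\geq\omega\sigma_N\geq\omega\sqrt\alpha$. Then $\lambda_{N+1},\dots,\lambda_{N+j}$ are at least $\omega/(2\sqrt\alpha)$, while all weights are at most $1/(2\sqrt\alpha)$. As $j$ is arbitrary, Lemma~\ref{lem:points} (ii) applies.

For (b), Eq.~\ref{eq:local} gives
\begin{equation*}
\lambda_k\asymp\alpha^{-1/2}\exp(-|k-N|/\theta),\qquad |\langle e_k,b_l\rangle|\leq A^2\exp(-|k-l|).
\end{equation*}
Lemma~\ref{lem:points} (i) thus applies for all small $\alpha$ and excludes the Rayleigh limit. To prove tightness, use the identity
\begin{equation*}
\sin t\,\cos((N+j)t)=\sin(jt)\cos((N+1)t)-\sin((j-1)t)\cos(Nt),
\end{equation*}
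which holds for all integers $j$. It gives $|b_l|\leq C(1+|l-N|)B_N$. Expanding $e_k$ in the cosine basis, we get $|e_k|\leq C(1+|k-N|)B_N$. Next expand $b_N$ and $b_{N+1}$ in the basis $(e_k)$. All these series converge uniformly, and for a sufficiently large constant $k_0$,
\begin{equation*}
B_N\leq C\sum_k\exp(-|k-N|)|e_k|\leq C\sum_{|k-N|\leq k_0}|e_k|+\frac12B_N .
\end{equation*}
Hence $\|g_z\|_v\geq B_N(z)/(C\sqrt\alpha)$, and so
\begin{equation*}
M_\alpha\leq C\sum_k(1+|k-N|)\exp(-|k-N|/\theta)\,|\Wbb(u_k)| .
\end{equation*}
The right side has bounded expectation.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sup}]
For cosines $B_k\leq2$, so Eq.~\ref{eq:close} gives $\|e_k\|_\infty\leq C$ and $\|e_k-b_k\|_\infty\to0$. By Eqs.~\ref{eq:sums} and \ref{eq:weights}, the weights other than $\lambda_N$ and $\lambda_{N+1}$ sum to $o(\lambda_N+\lambda_{N+1})$. Thus, in the supremum norm,
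\begin{equation*}
\Gbb_\alpha=\lambda_N\xi_Nb_N+\lambda_{N+1}\xi_{N+1}b_{N+1}+o_p(\lambda_N+\lambda_{N+1}).
\end{equation*}
Both cosines reach their maximal absolute value $\sqrt2$ at both endpoints, with equal signs at $z=0$ and opposite signs at $z=1$. This proves the stated expansion.

Along $\alpha=\sigma_k^2$, the limit law is that of $|\xi_1|$. Along $\alpha=\sigma_k\sigma_{k+1}$, it is that of $(|\xi_1|+|\xi_2|)/2$. Both laws have support $[0,\infty)$, but near zero their distribution functions are of order $y$ and $y^2$, respectively. They are therefore of different types, and the convergence of types theorem excludes a non-degenerate limit.
\end{proof}

\section{A technical lemma}
\begin{lemma}\label{lem:legendre}
Let $c>0$ and $g\in L_2[-1,1]$. Put $X_j=\sqrt{c^j/j!}\,\langle g,t^j\rangle$ and $X_j'=\sqrt{c^j/j!}\,\langle g,Q_j\rangle$. Then
\begin{equation*}
e^{-c/2}\|X'\|_{\ell_2}\leq\|X\|_{\ell_2}\leq e^{c/2}\|X'\|_{\ell_2}.
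\end{equation*}
\end{lemma}
\begin{proof}
Write $(y)_l=y(y+1)\cdots(y+l-1)$. The classical formulas connecting monomials and monic Legendre polynomials are
\begin{equation*}
t^j=\sum_{i+2l=j}\frac{j!}{i!\,l!\,4^l\,(i+\frac32)_l}\,Q_i(t),\qquad Q_j(t)=\sum_{i+2l=j}\frac{(-1)^l\,j!}{i!\,l!\,4^l\,(i+l+\frac12)_l}\,t^i .
\end{equation*}
They express each of the sequences $X$ and $X'$ in terms of the other. Since $(i+l+\frac12)_l\geq(i+\frac32)_l$, in both directions the coefficient linking index $j$ to index $i=j-2l$ is at most
\begin{equation*}
\frac{(c/4)^l}{l!}\,\frac{\sqrt{j!/i!}}{(i+\frac32)_l}\leq\frac{(c/4)^l}{l!}\prod_{k=1}^l\frac{i+2k}{i+k+\frac12}\leq\frac{(c/2)^l}{l!}
\end{equation*}
in absolute value. These bounds sum over $l$ to $e^{c/2}$, so Young's inequality for convolutions gives the claim.
\end{proof}

\end{document}
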